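# A Sharp Dimension Threshold for the Feasible Conjugate Gradient Method with First-Minimizer Steps on Odd Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible conjugate gradient (FCG) method of Xu, Li and Li computes $\mathcal B$-eigenpairs of a symmetric tensor $\mathcal A$ of order $m$ and dimension $n$. Its convergence proof rests on a quadratic term in the Armijo test. We replace that test by the exact line search that stops at the first local minimizer, and find a sharp threshold for every odd $m\ge3$. If $2n\le m+3$, then for every positive definite $\mathcal B$ and almost every $\mathcal A$, the eigenvalue estimates converge to an eigenvalue from every starting vector. If $2n\ge m+5$ and $\mathcal B$ has sufficiently large even order, the method fails on a nonempty open set of tensor pairs and starting vectors. On that set the residuals stay away from zero, and the estimates converge to a number that is not an eigenvalue. The threshold is the one at which general hypersurfaces of degree $m$ begin to contain lines.

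## 1. Introduction

Let $\mathbb S^{[m,n]}$ be the space of real symmetric tensors of order $m$ and dimension $n$. We identify $\mathcal A\in\mathbb S^{[m,n]}$ with the form $\mathcal Ax^m$, whose gradient is $m\mathcal Ax^{m-1}$. For even $m'$, let $\mathbb S_+^{[m',n]}$ be the open cone of positive definite tensors. For $\mathcal B$ in this cone, put $\|x\|_{\mathcal B}=(\mathcal Bx^{m'})^{1/m'}$.

**Definition 1** (Cui et al., 2014). A real pair $(x,\lambda)$ is a *$\mathcal B$-eigenpair* of $\mathcal A$ if
$$\mathcal Ax^{m-1}=\lambda\mathcal Bx^{m'-1},\qquad \mathcal Bx^{m'}=1 .$$

The Z- and H-eigenpairs of Qi (2005) and Lim (2005) are special cases. Kofidis and Regalia (2002) observed that the symmetric power method may fail to find one, and Kolda and Mayo (2011) repaired it with a shift. Xu, Li and Li (2023) introduced the FCG method, which allows $m\ne m'$. It adapts the three-term Polak–Ribière–Polyak (PRP) method of Zhang et al. (2006). They proved that a subsequence of residuals tends to zero under an Armijo test with an extra quadratic term. They also proposed an exact line search as an alternative, without a convergence analysis.

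Exact line searches have been studied at length in unconstrained optimization. Powell (1977) proved that the PRP method approaches stationarity along a subsequence if its steps tend to zero. Powell (1984) constructed a $C^2$ function of three variables on which the method fails when each search stops at the first local minimizer. Gilbert and Nocedal (1992) obtained convergence results for the nonnegative part of the PRP coefficient. Dai (2013), Mascarenhas (2014) and Diao (2026) gave counterexamples for quasi-Newton methods.

Powell's example is the closest earlier result. Its objective and starting point are specially chosen. Indeed, in Euclidean space such a failure requires an objective that is constant on a segment (Remark 2). This leaves the hope that the FCG method with exact steps converges for almost all data.

In this paper, we settle that question for odd $m\ge3$ and the first-minimizer rule.

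- If $2n\le m+3$, then for every $\mathcal B$ and almost every $\mathcal A$, the estimates converge to an eigenvalue from every starting vector (Theorem 1).
- If $2n\ge m+5$ and $m'$ is large enough, they converge to a non-eigenvalue on a nonempty open set of tensor pairs and starting vectors (Theorem 2). Every step of these runs passes the ordinary Armijo test.

The second statement strengthens Powell's phenomenon: the failure survives all small perturbations of both the problem and the starting point. The reason is that a general hypersurface of degree $m$ in complex projective $(n-1)$-space contains a line exactly when $m\le2n-5$ (Barth and Van de Ven, 1978). Flat segments can therefore persist under perturbation. In the smallest case, $m=3$ and $n=4$, the search lines are attracted to a line on a cubic surface.

The picture of iterates moving back and forth along a segment, with unbounded search directions, comes from Powell (1984). The main work here is to make such a motion attracting. We do so with periodically varying gains, an idea known in control theory (Aeyels and Willems, 1992).

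Two restrictions should be noted. The examples use a tensor $\mathcal B$ of high order, so they make no claim about Z- or H-eigenpairs. Also, the exact search suggested by Xu, Li and Li minimizes over the whole line, whereas we stop at the first minimizer, as Powell does.

Section 2 describes the method and Section 3 proves the convergence result. Section 4 constructs a stable cycle in a reduced model, and Section 5 realizes it by tensors. Section 6 concludes.

## 2. The Feasible Conjugate Gradient Method

Let $\mathcal A\in\mathbb S^{[m,n]}$ and $\mathcal B\in\mathbb S_+^{[m',n]}$. Put
$$a(x)=\tfrac1m\mathcal Ax^m,\qquad h(x)=a(x)/\|x\|_{\mathcal B}^m .$$
The function $h$ is analytic away from the origin and positively homogeneous of degree zero. On the compact set $\mathbb B=\{x:\|x\|_{\mathcal B}=1\}$ its gradient is the residual
$$F(x)=\mathcal Ax^{m-1}-(\mathcal Ax^m)\,\mathcal Bx^{m'-1}.$$
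Write $F_k=F(x_k)$ and $y_k=F_{k+1}-F_k$. The FCG directions are $d_0=-F_0$ and
$$d_{k+1}=-F_{k+1}+\beta_kd_k-\theta_ky_k,\qquad \beta_k=\frac{F_{k+1}^\top y_k}{\|F_k\|^2},\qquad \theta_k=\frac{F_{k+1}^\top d_k}{\|F_k\|^2}.\tag{2.1}$$
They satisfy $F_k^\top d_k=-\|F_k\|^2$. Since $F_k^\top x_k=0$, the function $\psi_k(\alpha)=h(x_k+\alpha d_k)$ is defined for all $\alpha$ whenever $F_k\neq0$.

Xu, Li and Li choose $\alpha_k$ by backtracking until
$$\psi_k(\alpha_k)\le\psi_k(0)-\sigma_1\alpha_k\|F_k\|^2-\sigma_2\alpha_k^2\|d_k\|^2,\tag{2.2}$$
where $\sigma_1\in(0,1)$ and $\sigma_2>0$. We study the following version.

> **Algorithm 1** (FCG with first-minimizer steps).
> 1. Given $u_0\ne0$, set $x_0=u_0/\|u_0\|_{\mathcal B}$ and $k=0$.
> 2. Set $\lambda_k=\mathcal Ax_k^m$. Stop if $F_k=0$. Otherwise compute $d_k$ by (2.1).
> 3. Let $\alpha_k$ be the smallest positive local minimizer of $\psi_k$. If there is none, let $\alpha_k=1$.
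> 4. Set $x_{k+1}=(x_k+\alpha_kd_k)/\|x_k+\alpha_kd_k\|_{\mathcal B}$, increase $k$ by one and go to step 2.

In both cases of step 3, $\psi_k$ decreases on $[0,\alpha_k]$. In the first case $\theta_k=0$. The second case only makes the algorithm well defined, and it never occurs in our examples.

**Remark 1.** It is useful to follow the search lines without normalizing. Fix $s_0\in\mathbb R$ and $\zeta_0>0$, and put $X_0(t)=u_0+(t-s_0)\zeta_0d_0$. Let $s_{k+1}$ be the first local minimizer of $h\circ X_k$ met on leaving $s_k$ in the direction $\operatorname{sign}\zeta_k$. As long as it exists and $\beta_k\ne0$, define
$$\zeta_{k+1}=\zeta_k/\beta_k,\qquad X_{k+1}(t)=X_k(t)-\zeta_{k+1}(t-s_{k+1})F_{k+1}.\tag{2.3}$$
By induction, $x_k$ is a positive multiple of $X_k(s_k)$, and $X_k'=\zeta_kd_k$.

## 3. Convergence Analysis

We call a run *successful* if it stops or if $\liminf\|F_k\|=0$. Since $\{\lambda_k\}$ decreases and $\mathbb B$ is compact, the last value or the limit of $\lambda_k$ is then a $\mathcal B$-eigenvalue. The next lemma combines analyticity with the argument of Powell (1977) and Zhang et al. (2006).

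**Lemma 1.** *If some run of Algorithm 1 is not successful, then $h$ is constant on a great circle of the unit sphere.*

*Proof.* Let $\|F_k\|\ge c>0$ for all $k$, and suppose that $x_{k+1}-x_k\to0$. Then $y_k\to0$. The inequality
$$\|d_{k+1}\|\le\|F_{k+1}\|+2c^{-2}\|F_{k+1}\|\,\|y_k\|\,\|d_k\|$$
shows that $\{d_k\}$ is bounded. Hence there is $\bar\alpha\in(0,1]$ such that $\psi_k'\le-c^2/2$ on $[0,\bar\alpha]$ for all $k$. Every step then lowers $h$ by at least $\bar\alpha c^2/2$, which is impossible.

So $x_{k+1}-x_k\not\to0$. Project the segments $[x_k,x_k+\alpha_kd_k]$ radially to the unit sphere. A subsequence of the resulting arcs converges to a great circle arc of positive length. On the $k$th arc, $h$ lies between $h(x_{k+1})$ and $h(x_k)$. Thus $h$ is constant on the limit arc, and by analyticity on its whole circle. ∎

**Theorem 1.** *Let $2n\le m+3$ and $\mathcal B\in\mathbb S_+^{[m',n]}$. For all $\mathcal A$ outside a closed set of measure zero, every run of Algorithm 1 is successful.*

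*Proof.* Consider the pairs $(\mathcal A,\Pi)$ such that $\Pi$ is a two-dimensional subspace and $h$ is constant on $\Pi\setminus\{0\}$. They form a closed semialgebraic set.

Binary forms of degree $m$ form a space of dimension $m+1$. Those proportional to $\|x\|_{\mathcal B}^m$ on $\Pi$ form a subspace of dimension at most one. So each $\Pi$ imposes at least $m$ independent linear conditions on $\mathcal A$. The planes $\Pi$ form a compact manifold of dimension $2n-4<m$. The tensors $\mathcal A$ that occur therefore form a closed set of positive codimension, and Lemma 1 applies outside it. ∎

**Remark 2.** For the PRP method on a $C^2$ function on $\mathbb R^n$ with bounded level sets, the proof of Lemma 1 shows that failure with first-minimizer steps forces the function to be constant on a segment. An analytic function with bounded level sets has no such segment. The examples below thus depend on the compact feasible set.

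## 4. A Stable Cycle

In this section $m\ge3$ is odd. We study a model of (2.3) near a line on which $a$ vanishes. In Section 5, $P$ will be the gradient of $a$ along that line, $g$ will be the residual, and $(Q,\eta)$ will be a rescaling of $(a\circ X_k,\zeta_k)$.

### 4.1 The reduced model

Let $\tau=(1+\sqrt5)/2$, so that $1-\tau^{-2}=\tau^{-1}$. Define $T\in(0,1)$ by $(1-T^2)^{1/m}=\tau^{-2}$. Fix $-1<t_0<t_1<-T$ and put $J=[t_0,-t_0]$.

Let $\mathcal P$ be the space of polynomials in $t$ of degree at most $m$, and let $\mathcal P^0=\{Q\in\mathcal P:Q(0)=0\}$. With $r=(m+1)/2$, put
$$P(t)=(1-t^2,\ \epsilon t,\ \epsilon t^4,\ \epsilon t^6,\ \dots,\ \epsilon t^{m-1})\in\mathbb R^r .$$
For $m=3$ only the first two entries occur. If $\epsilon\ne0$, then
$$P_1,\ tP_1,\ \dots,\ P_r,\ tP_r\quad\text{is a basis of }\mathcal P.\tag{4.1}$$

Let $q\in\mathcal P$ be close to $q_0=1-t^2$, with $q(0)=1$ and $q'(0)=0$. Define
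$$g=q^{-(m-1)/m}P,\qquad \beta(s,t)=\frac{g(t)^\top(g(t)-g(s))}{\|g(s)\|^2},\qquad U_s(t)=(t-s)P(t)^\top g(s).$$

A *state* is a pair $(Q,\eta)\in\mathcal P\times\mathbb R$, and its *slope* is the function $\partial Q:=(Q/q)'$. A *move* from $s$ to $s'$ changes the state to
$$\eta^+=\eta/\beta(s,s'),\qquad Q^+=Q-\eta^+U_{s'}.\tag{4.2}$$

Let $t_-$ be close to $-T$. A *loop* with *turning point* $z$, close to $T$, consists of the four moves
$$0\to z\to0\to t_-\to0,$$
followed by the subtraction of $Q(0)q$ from $Q$. The subtraction does not affect the slope. On $\mathcal P^0\times\mathbb R$ a loop acts by
$$(Q,\eta)\mapsto(Q-\eta S_z,\ \kappa(z)\eta),\tag{4.3}$$
where $S_z\in\mathcal P^0$ and
$$S_z+\Delta(z)q=\frac{U_z}{\beta(0,z)}+\kappa(z)\bar S,\qquad \kappa(z)=\frac{\bar\kappa}{\beta(0,z)\beta(z,0)}.\tag{4.4}$$
Here $\Delta(z)$ is a scalar, and $\bar S$ and $\bar\kappa$ do not depend on $z$. A dot will denote differentiation in $z$.

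We regard $\pi=(z_*,t_-,q)$ as a parameter with $m+1$ coordinates. Given a *pattern* $\xi\in\mathbb R^M$, start from $(Q_1,\eta_1)=(0,1)$ and perform loops with turning points $z_k=z_*+\xi_k$. Let $(Q_k,\eta_k)$ be the state before loop $k$, and put
$$\Gamma(\pi,\xi)=(Q_{M+1},\ \eta_{M+1}-1).$$

**Definition 2.** The pair $(\pi,\xi)$ is a *cycle* if the following conditions hold.

- **(C1)** $\Gamma(\pi,\xi)=0$, and $D_\pi\Gamma(\pi,\xi)$ is invertible.
- **(C2)** $q>0$ and $(t/q)'>0$ on $J$. Also $t_1<t_-<0<z_k<-t_0$ and $\Delta(z_k)>0$ for all $k$.
- **(C3)** In each loop, the four moves start from states whose $\eta$ has the signs $+,-,-,+$. The slopes of these states differ on $J$ by less than $1/10$ from $0,\ \tau,\ \tau+1,\ 1$, respectively.

A cycle is *ordered* if its turning points are distinct and
$$z_k<z_l\ \Longrightarrow\ \partial Q_l(z_k)<\partial Q_k(z_k).$$

Conditions (C2) and (C3) are open. By the implicit function theorem, every pattern close to that of a cycle belongs to a cycle with a nearby $\pi$.

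The maps of the form (4.3) with $\kappa\ne0$ form a group, in which only the identity fixes $(0,1)$. So repeating a cycle $L$ times gives a cycle, with $D_\pi\Gamma$ multiplied by $L$.

We record a first-order variation $(\delta Q,\delta\eta)$ of $(Q_k,\eta_k)$ in the coordinates
$$\rho=\delta\eta/\eta_k,\qquad p=\delta Q-\rho Q_k .$$
By (4.3), loop $k$ changes $(p,\rho)$ to $(p,\rho)+b_k\,\delta z_k$, where
$$b_k=\Big(-\eta_k\dot S_{z_k}-\frac{\dot\kappa}{\kappa}(z_k)\,Q_{k+1},\ \ \frac{\dot\kappa}{\kappa}(z_k)\Big).\tag{4.5}$$
In particular, perturbing the pattern by $\delta\xi'$ with $\sum_k\xi_k'b_k=0$ changes $\pi$ only by $O(\delta^2)$. The variation of the slope at $z_k$ is the linear functional
$$c_k(p,\rho)=\partial p(z_k)+\rho\,\partial Q_k(z_k).\tag{4.6}$$

### 4.2 Construction of the cycle

We begin with a cycle of one loop.

**Lemma 2.** *For small $\epsilon>0$ there is a cycle with $M=1$ and $\xi=0$ that has the following properties.*

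*(a) $\dot\kappa(z_*)\ne0$ and $C:=-\partial\dot S_{z_*}(z_*)>0$.*

*(b) If $\Lambda$ is a nonzero linear functional on $\mathcal P^0$ and $f(z)=\Lambda(S_z)$, then $E_\Lambda=(\kappa-1)\dot f-\dot\kappa f$ does not vanish identically near $z_*$.*

*Proof.* First let $\epsilon=0$. Each $U_s$ is then a multiple of $(t-s)q_0$, so
$$S_z=\Sigma\,tq_0-\Delta\,(q-q_0)\tag{4.7}$$
for a scalar $\Sigma$.

Take $q=q_0$ and put $w=q_0^{1/m}$. Then $g=(w,0,\dots,0)$ and $U_s=w(s)(t-s)q_0$. A move from $s$ to $s'$ multiplies the quantity $\eta w$, evaluated at the current point, by $w(s)/(w(s')-w(s))$. It then lowers the slope by the new value of $\eta w$. Starting from $\eta=1$, with $w_+=w(z)$ and $w_-=w(t_-)$, the four values are
$$\frac{-1}{1-w_+},\quad\frac{-w_+}{(1-w_+)^2},\quad\frac{w_+}{(1-w_+)^2(1-w_-)},\quad\frac{w_+w_-}{(1-w_+)^2(1-w_-)^2}.$$
Their sum is $\Sigma$, and the last one is $\kappa$. With $r_\pm=w_\pm/(1-w_\mp)^2$ we obtain
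$$\Sigma=\frac{r_+-1}{(1-w_+)^2},\qquad\kappa=r_+r_- .$$

At $z=T$ and $t_-=-T$ we have $r_\pm=1$, and the four values are $-\tau,-1,\tau,1$. Hence $\Gamma=0$ and $\Delta=2\tau T$, and (C2) and (C3) hold. At this point
$$\frac{\partial(r_+,r_-)}{\partial(w_+,w_-)}=\begin{pmatrix}\tau^2&2\tau\\2\tau&\tau^2\end{pmatrix}$$
is invertible, and $w'(\pm T)\neq0$. So $(z,t_-)\mapsto(\Sigma,\kappa)$ has an invertible derivative.

The difference $q-q_0$ ranges over a complement of $\mathbb R\,tq_0$ in $\mathcal P^0$. By (4.7), $D_\pi\Gamma$ is therefore block triangular and invertible. Both $\Sigma$ and $\kappa$ have positive derivatives in $w_+$, and $w'(T)<0$. Thus $\dot\kappa<0$ and $C=-\dot\Sigma>0$. The implicit function theorem now gives a cycle satisfying (a) for small $\epsilon>0$.

To prove (b), extend $\Lambda$ to $\mathcal P$ by $\Lambda(q)=0$, and suppose that $E_\Lambda\equiv0$. Then $f=\alpha(\kappa-1)$ for a constant $\alpha$. By (4.4), the function
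$$\beta(z,0)\big(\Lambda(U_z)+\alpha\beta(0,z)\big)$$
is constant near $z_*$. It is analytic on the maximal interval around $0$ on which $q>0$, and it vanishes at $z=0$. Hence $\Lambda(U_z)=-\alpha\beta(0,z)$ on that interval. With $v=q^{(m-1)/m}$ this reads
$$v(z)\sum_{i=1}^r\big(\Lambda(tP_i)P_i(z)-\Lambda(P_i)\,zP_i(z)\big)=-\alpha\big(\|P(z)\|^2-v(z)P(z)^\top P(0)\big).$$
Let $z$ tend to the zero of $q$ near $1$. Since $P$ has no zero, we get $\alpha=0$. The sum then vanishes identically, and (4.1) gives $\Lambda=0$. ∎

We fix such an $\epsilon$. Next we split the turning point, so that every direction in the state space can be both measured and influenced.

**Lemma 3.** *There is an ordered cycle such that the vectors $b_k$ span $\mathcal P^0\times\mathbb R$, the functionals $c_k$ span its dual, and $c_k(b_l)>0$ for all $k,l$.*

*Proof.* The analytic functions $E_\Lambda$ depend linearly on $\Lambda$. By Lemma 2(b), there is $N\ge2m$ such that none with $\Lambda\ne0$ vanishes to order $N$ at $z_*$. By Rolle's theorem and compactness, each has fewer than $N$ zeros in a fixed neighbourhood of $z_*$, and this remains true for all nearby $\pi$.

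Let $M=2N+1$. Perturb the $M$-fold repetition of the cycle of Lemma 2 to the pattern
$$\xi=\delta\,\big(N,\ N,\ N-1,\ N-1,\ \dots,\ 1,\ 1,\ -N(N+1)\big),\qquad\delta>0 .$$
At $\delta=0$ all $b_k$ coincide, and $c_k(b_l)=C$. Since the entries of $\xi$ sum to zero, $\pi$ changes by $O(\delta^2)$. On the convex hull of the turning points we therefore have
$$\partial Q_k=C(\xi_1+\dots+\xi_{k-1})+O(\delta^2).$$
Fix $\delta$ so small that these slopes increase strictly with $k$, that $c_k(b_l)>0$ and $\dot\kappa(z_k)\ne0$, and that the bound on the number of zeros applies.

Suppose that every $c_k$ vanishes at $(p,\rho)$. Two loops with the same turning point have different slopes, so $\rho=0$. Then $p'q-pq'$, which has degree less than $2m$, has $N$ zeros. Hence $p$ is a multiple of $q$, and $p(0)=0$ gives $p=0$.

Suppose that a functional $(\Lambda,\lambda)$ vanishes at every $b_k$. For two consecutive loops with the same turning point $z$, (4.3) and (4.5) give
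$$\eta_k\dot f=\frac{\dot\kappa}{\kappa}\big(\lambda-\Lambda(Q_{k+1})\big),\qquad \eta_k\kappa\dot f=\frac{\dot\kappa}{\kappa}\big(\lambda-\Lambda(Q_{k+1})+\eta_k\kappa f\big).$$
Subtraction yields $E_\Lambda(z)=0$. This happens at $N$ points, so $\Lambda=0$, and then $\lambda=0$.

Finally, lower the second entry of each equal pair in $\xi$ slightly, and adjust $\pi$. The spanning properties and the strict inequalities persist. The turning points now decrease strictly while the slopes increase, so the cycle is ordered. ∎

A line search responds to a change of slope by moving its minimizer in the opposite direction. It can therefore supply only feedback of the form $\delta z_k=-\mu_kc_k(p,\rho)$ with $\mu_k>0$. The next lemma shows that this is enough.

**Lemma 4.** *There are an ordered cycle, with $M$ loops say, and numbers $\mu_1,\dots,\mu_M>0$ such that*
$$\big\|(I-\mu_Mb_Mc_M)\cdots(I-\mu_1b_1c_1)\big\|<1.\tag{4.8}$$

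*Proof.* Start with the cycle of Lemma 3, and let $K$ be its number of loops. Put $N_k=b_kc_k$ and $C_{kl}=c_k(b_l)>0$. Then
$$[N_k,[N_k,N_l]]=C_{kk}(N_kN_l+N_lN_k)-2C_{kl}C_{lk}N_k .$$
Combining this with $[N_k,N_l]$, we see that the Lie algebra generated by the $N_k$ contains every $N_kN_l=C_{kl}b_kc_l$. By the spanning properties, it is the full matrix algebra.

If finitely many elements generate the Lie algebra of a connected Lie group, then every group element is a finite product of members of their one-parameter subgroups (Jurdjevic and Sussmann, 1972). So $\frac12I$ is a finite product of matrices $\exp(sN_k)$ with $s\in\mathbb R$. Moreover,
$$\exp(sN_k)=(I-\mu N_k)^2\qquad\text{for }\ \mu=\big(1+e^{sC_{kk}/2}\big)/C_{kk}>0 .$$
Thus $\frac12I$ is a product of $L\ge2$ factors of the form $I-\mu N_k$ with $\mu>0$.

Repeat the cycle $L$ times. In the $l$th copy, give the loop that corresponds to the $l$th factor its gain $\mu$. Give all other loops a very small positive gain. Then (4.8) holds with $M=LK$.

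It remains to make this cycle ordered by a small perturbation. Let $Y_l=\sqrt l-\bar Y$ for $1\le l\le L$, with $\bar Y$ chosen so that $\sum_lY_l=0$, and put $Y_{L+1}=Y_1$. Perturb the offset of loop $k$ in copy $l$ by $\delta\xi'_{l,k}$, where
$$\xi'_{l,K}=Y_{l+1}-Y_l,\qquad \xi'_{l,k}=-\nu Y_l\quad(k<K),\qquad \nu>0 .$$
For each $k$ these numbers decrease strictly with $l$ and sum to zero. Hence $\pi$ changes by $O(\delta^2)$. By (4.5) and (4.6), the slope before loop $k$ in copy $l$, at points within $O(\delta)$ of $z_k$, is
$$\partial Q_k+\delta\big((Y_l-Y_1)C_{kK}+O(\nu)\big)+O(\delta^2).$$

Choose $\nu$ small and then $\delta$ small. For fixed $k$, the slopes increase with $l$ and the turning points decrease. For loops with different $k$, the ordering is inherited from Lemma 3. Inequality (4.8) persists by continuity. ∎

We now fix this cycle and turn its gains into a function of $t$.

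**Proposition 1.** *There are a $C^1$ function $\chi_0:J\to[-\frac12,\frac12]$ and a closed ball $\mathcal D\subset\mathcal P^0\times\mathbb R$ centred at $(0,1)$ with the following property. Start from any state in $\mathcal D$ and perform $M$ loops, each time taking the smallest zero of $\partial Q+\chi_0$ as the turning point. Then these zeros are simple, the inequalities in (C2) and (C3) hold, and the final state lies in the interior of $\mathcal D$.*

*The function $\chi_0$ can be taken equal to $-\frac12$ outside any prescribed neighbourhood of $\{z_1,\dots,z_M\}$.*

*Proof.* Choose short disjoint intervals around the points $z_k$, and put $\chi_0=-\frac12$ outside them. On the $k$th interval, let $\chi_0$ be a smooth convex combination of $-\frac12$ and
$$-\partial Q_k(t)+(t-z_k)/\mu_k,$$
equal to the latter near $z_k$.

Since the cycle is ordered and $|\partial Q_k|<1/10$, the function $\partial Q_k+\chi_0$ is negative on $[t_0,z_k)$. It vanishes at $z_k$ with derivative $1/\mu_k$. For nearby states the smallest zero is therefore simple and depends on the state in a $C^1$ manner, with $\delta z_k=-\mu_kc_k(p,\rho)$.

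The map given by the $M$ loops fixes $(0,1)$, and its derivative there is the product in (4.8). Any sufficiently small ball is thus mapped into its own interior. ∎

## 5. Nonconvergence on an Open Set

We can now prove the main result.

**Theorem 2.** *Let $m\ge3$ be odd and $2n\ge m+5$. For every sufficiently large even $m'$ there is a nonempty open set of triples*
$$(\mathcal A,\mathcal B,u_0)\in\mathbb S^{[m,n]}\times\mathbb S_+^{[m',n]}\times(\mathbb R^n\setminus\{0\})$$
*for which Algorithm 1 does not stop and has the following properties.*

1. *$\inf_k\|F(x_k)\|>0$, so no accumulation point of $\{x_k\}$ is a $\mathcal B$-eigenvector.*
2. *$\lambda_k$ decreases to $0$, which is not a $\mathcal B$-eigenvalue of $\mathcal A$.*
3. *Every $\alpha_k$ is the first local minimizer of $\psi_k$, and it satisfies (2.2) with $\sigma_1=1/10$ and $\sigma_2=0$.*

*Proof.* We use the cycle of Lemma 4 and the objects of Proposition 1. We take $\chi_0=-\frac12$ outside a very small neighbourhood of the turning points.

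**Step 1: the reference tensors.** For small $\ell>0$, define a continuous function $\chi$ on $J$ by
$$\chi=-3\ \text{ on }[t_0,t_--\ell],\qquad\chi=-2\ \text{ on }[t_-+\ell,-\ell],\qquad\chi=\chi_0\ \text{ on }[\ell,-t_0],$$
with linear interpolation in the two gaps.

Write $m'/2=lm+j$ with $0\le j<m$, and put $\gamma=2m/m'$. We may treat each residue $j$ separately.

By (C2), $\varsigma=t/q(t)$ is a smooth coordinate on $J$. Choose a $C^1$ function $\omega_*$ on $(t_0,-t_0]$ such that

- $\omega_*'=\chi$ on $[t_1,-t_0]$ and $\omega_*'\le-3$ on $(t_0,t_1]$;
- $\omega_*+\log(\varsigma-\varsigma(t_0))$ is constant near $t_0$.

The function $q^{j/m}e^{-\omega_*}/(\varsigma-\varsigma(t_0))$ is positive and $C^1$ on $J$. Approximate it in $C^1$ by a polynomial in $\varsigma$, and multiply that polynomial by $\varsigma-\varsigma(t_0)$. This gives a polynomial $R$ with $R(\varsigma(t_0))=0$ for which
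$$\omega=-\log\big(q^{-j/m}R(\varsigma)\big)\quad\text{satisfies}\quad|\omega'-\omega_*'|\le\ell\ \text{ on }(t_0,-t_0].$$
Note that $R$ does not depend on $l$.

For a polynomial $f$ of degree at most $d$, let $[f]_d$ be the form $x_1^df(t_0+x_2/x_1)$. Since $n\ge r+2$, for $l\ge\deg R$ we can define
$$a_*(x)=\sum_{i=1}^rx_{i+2}[P_i]_{m-1},\qquad \mathcal B_*x^{m'}=\big([q^lR(t/q)]_{m'/2}\big)^2,\qquad X_*(t)=e_1+(t-t_0)e_2 .$$
Identify $\mathbb R^r$ with the span of $e_3,\dots,e_{r+2}$. For $t\in(t_0,-t_0]$ we have
$$a_*(X_*(t))=0,\qquad\nabla a_*(X_*(t))=P(t),\qquad\|X_*(t)\|_{\mathcal B_*}^m=q(t)e^{-\gamma\omega(t)}.\tag{5.1}$$
The tensor $\mathcal B_*$ is only semidefinite. We make it definite in Step 3.

**Step 2: the trap.** Say that iteration $k$ is *trapped at height $H>0$* if
$$|s_k|\le\ell,\qquad a\circ X_k=H(q+\gamma Q),\qquad\zeta_k=\gamma H\eta,\qquad(Q,\eta)\in\mathcal D .$$

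Below, $o(1)$ denotes an error that is uniform over $\mathcal D$ and can be made arbitrarily small by the following successive choices. First take $\ell$ small. Then take $m'$ large. Finally take $H$ small and $(a,\mathcal B,X_k)$ close to $(a_*,\mathcal B_*,X_*)$.

Follow $4M$ steps from a trapped iteration. Keep $H$ fixed, and define $(Q,\eta)$ at each step by the same two equations. While $(Q,\eta)$ stays bounded, (2.3) keeps the current line $X$ close to $X_*$. By (5.1), uniformly on $[t_1,-t_0]$,
$$h\circ X=H(1+o(1)),\qquad (h\circ X)'=\gamma H\big(\partial Q+\chi+o(1)\big),\tag{5.2}$$
and
$$F\big(X(t)/\|X(t)\|_{\mathcal B}\big)=g(t)+o(1).\tag{5.3}$$

Suppose that a search from $s$ stops at $s'$, with new residual $F$ and new scalar $\zeta$. By (5.3), the PRP coefficient is $\beta(s,s')+o(1)$. By (2.3), the polynomial $a\circ X$ changes by
$$-\zeta(t-s')\int_0^1\nabla a\big(X(t)-\vartheta\zeta(t-s')F\big)^\top F\,d\vartheta=-\zeta\big(U_{s'}(t)+o(1)\big),$$
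where the error is measured coefficientwise. So the step performs the move (4.2) up to $o(1)$.

It remains to locate the stopping points. By (5.2) and (C3), the four searches of a loop behave as follows.

| Search | Direction | $\partial Q$ is near | Sign of $\partial Q+\chi$ | Stopping point |
|---|---|---|---|---|
| 1 | right | $0$ | negative up to its simple zero $z$ | $z+o(1)$ |
| 2 | left | $\tau$ | positive for $t\ge\ell$, negative at $-\ell$ | within $\ell$ of $0$ |
| 3 | left | $\tau+1$ | positive for $t\ge t_-+\ell$, negative at $t_--\ell$ | within $\ell$ of $t_-$ |
| 4 | right | $1$ | negative for $t\le-\ell$, positive at $\ell$ | within $\ell$ of $0$ |

In rows 2 to 4 the signs hold with a margin of at least $1/4$. By induction, the $4M$ steps follow the $M$ loops of Proposition 1 up to $o(1)$, except that the multiples of $q$ have not been subtracted. At the end,
$$a\circ X=H\big((1-\gamma\Delta')q+\gamma Q^+\big),\qquad\zeta=\gamma H\eta^+ .$$
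Here $(Q^+,\eta^+)$ is within $o(1)$ of a fixed compact subset of the interior of $\mathcal D$. The number $\Delta'$ is the sum of $\eta\Delta(z)$ over the loops, up to $o(1)$. It lies between two positive constants, and we call the lower one $\Delta_0$.

Dividing $(Q^+,\eta^+)$ by $1-\gamma\Delta'$ changes it only by $o(1)$. Hence iteration $k+4M$ is trapped at height
$$(1-\gamma\Delta')H\le(1-\gamma\Delta_0)H .$$

During these steps the coefficients of the line change by $O(\gamma H)$. Summing the geometric series bounds their total change by $O(H)$. So if the first trapped height is small enough, all later lines stay close to $X_*$ and the argument repeats forever.

It follows from (5.2) that $\lambda_k\downarrow0$. Since $g$ has no zero, (5.3) gives $\inf_k\|F_k\|>0$.

We also check the Armijo test. At the start of a search, the derivative along the previous line vanishes. Consecutive slopes differ by less than $\tau+\frac15$, so the new derivative has modulus less than $2\gamma H$. By (C3) and the definition of $\chi$, the mean modulus of the derivative over each search exceeds $\gamma H/4$. This gives (2.2) with $\sigma_1=1/10$ and $\sigma_2=0$.

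**Step 3: the first iteration.** Fix a small $H$ and put
$$a=a_*+H[q+\gamma U_0]_m,\qquad u_0=e_1,\qquad s_0=t_0,\qquad\zeta_0=1/(\gamma H).$$
The form $a$ is positive on $X_*(J)$. The last move of the cycle starts from a state with slope $\partial U_0$, so $|\partial U_0-1|<1/10$ on $J$.

For a small $w>0$ and a large $G>0$, define
$$v=\frac{\nabla a(e_1)+w^{m-1}\gamma He_2}{m\,a(e_1)},\qquad D(x)=(v^\top x)^2+G\sum_{i\ge2}x_i^2,$$
$$\mathcal Bx^{m'}=\mathcal B_*x^{m'}+w^{m'}D(x)^{m'/2}.$$
Euler's identity gives $v_1=1$, so $D$ and $\mathcal B$ are positive definite. As $w\to0$ with $G$ fixed, $v$ converges and $\mathcal B\to\mathcal B_*$.

The form $\mathcal B_*x^{m'}$ and its gradient vanish at $e_1$. Hence $\|e_1\|_{\mathcal B}=w$ and
$$F_0=w^{1-m}\big(\nabla a(e_1)-m\,a(e_1)v\big)=-\gamma He_2 .$$
Consequently $X_0=X_*$.

Along this line, put
$$L_0=\big(\log a-\tfrac m{m'}\log\mathcal B_*x^{m'}\big)',\qquad L_1=\big(\log a-\tfrac m2\log D\big)' .$$
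Then $(\log h)'$ is a convex combination of $L_0$ and $L_1$, with weights proportional to the two terms of $\mathcal Bx^{m'}$. By (5.1),
$$L_0=\gamma\big(\partial U_0+\omega'+o(1)\big).$$
This is less than $-\gamma/2$ on $(t_0,-\ell]$ and positive at $\ell$.

Since $F_0^\top e_2<0$, we have $L_1(t_0)<0$. Moreover,
$$L_1'(t_0)=(\log a)''(t_0)-m(G-v_2^2).$$
Fix $G$ so large that this is less than $-1$ for all small $w$. Then $L_1<0$ on an interval $[t_0,t_0+\iota]$ that does not depend on $w$. On $[t_0+\iota,\ell]$, the function $(\log h)'$ tends uniformly to $L_0$ as $w\to0$. Thus, for small $w$,
$$(h\circ X_0)'<0\ \text{ on }[t_0,-\ell],\qquad(h\circ X_0)'(\ell)>0.\tag{5.4}$$

It follows that $|s_1|<\ell$. Since $F_1^\top F_0=0$ and $\|g(0)\|=1$, we get
$$\zeta_1=\zeta_0\|F_0\|^2/\|F_1\|^2=\gamma H(1+o(1)).$$
The update of the line cancels the term $\gamma HU_0$ up to $\gamma H\,o(1)$. So iteration $1$ is trapped, with state $(0,1)+o(1)$.

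For the first step, $\alpha_0\|F_0\|^2\le2\gamma H/w$, while $h(x_0)=a(e_1)w^{-m}$ and $h(x_1)$ stays bounded. The Armijo inequality therefore holds strictly for small $w$.

**Step 4: openness.** Perturb $(\mathcal A,\mathcal B,u_0)$, keeping $s_0$ and $\zeta_0$ fixed. The line $X_0$ varies continuously, so (5.4) persists. The estimates after (5.4) are valid wherever $s_1$ lies in $(-\ell,\ell)$. Hence iteration $1$ is trapped for all triples in a neighbourhood, and Step 2 applies to each of them.

Finally, $0$ is a $\mathcal B$-eigenvalue only if $\mathcal Ax^{m-1}=0$ for some $x\ne0$. The discriminant of the form $\mathcal Ax^m$ then vanishes. Removing this proper algebraic set leaves a nonempty open set of triples. ∎

For odd $m$, the two theorems cover every dimension. They combine into the following statement.

**Theorem 3.** *Let $m\ge3$ be odd and $n\ge2$. The following are equivalent.*

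1. *For every even $m'$ and almost every $(\mathcal A,\mathcal B,u_0)$ with $\mathcal B$ positive definite, the estimates $\lambda_k$ of Algorithm 1 end at or converge to a $\mathcal B$-eigenvalue.*
2. *$2n\le m+3$.*

## 6. Conclusion

We studied the FCG method with steps to the first local minimizer. For odd $m\ge3$, it finds an eigenvalue for almost all data, whatever the order of $\mathcal B$, exactly when $2n\le m+3$. Above this threshold and for large $m'$, it fails on an open set, although every step is exact and passes the ordinary Armijo test. The quadratic term in (2.2) therefore cannot be traded for this kind of exactness, even if one asks only for almost sure convergence.

The proof gives no useful bound on $m'$ or on the size of the open set, and we make no claim that the failure is frequent in computation. The construction does not cover a prescribed $\mathcal B$, such as the one for Z-eigenpairs, or minimization over the whole search line. It also does not cover even $m$, where $\mathcal P$ has odd dimension and no basis of the form (4.1) exists.
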